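\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Risk aversion and an unscheduled announcement]{Financial equilibrium with a risk averse insider and an unscheduled announcement}
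\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Kyle's model in continuous time, in weak formulation, when the announcement comes at an independent exponential time and the insider has exponential utility. We prove that an equilibrium exists for every bounded payoff and every level of risk aversion. We also identify the pricing rule of every \emph{regular} equilibrium, meaning one in which the law of the total demand is locally equivalent to Wiener measure. Regular equilibria differ in kind from those known under risk neutrality or with a fixed date. The market makers rule out values with certainty, and the support of their posterior shrinks to a point. A payoff with finitely many values is revealed by trading in finite time, hence before the announcement with positive probability. For a Bernoulli payoff all regular equilibria have the same pricing rule, and the insider is not inconspicuous. The proofs rest on a change of variables that makes the insider's incentive constraints linear.
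\end{abstract}
\maketitle

\section{Introduction}
In the model of Kyle \cite{K} and Back \cite{B} an insider who knows the value $\Gamma$ of an asset hides her orders among those of noise traders, while competitive market makers infer what they can from the total demand. The value is announced on a date fixed in advance. Much of the news on which insiders trade, a takeover bid for instance, has no such date. Back and Baruch \cite{BB} let the announcement of a Bernoulli payoff arrive at an independent exponential time $\tau$ with rate $r$. \c{C}etin \cite{C} solved their model explicitly and extended the solution to a large class of continuous payoffs. His equilibria have three notable features. The insider is \emph{inconspicuous}: the total demand is a Brownian motion in its own filtration. The market makers' posterior remains equivalent to their prior until $\tau$. Finally, the price jumps at $\tau$ with probability one.

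The insider of \cite{BB,C} is risk neutral, although what distinguishes an unscheduled announcement is the risk that her information expires before she has used it. Risk averse insiders have been studied with a fixed date. Baruch \cite{Ba} and Cho \cite{Cho} treat exponential utility and a Gaussian payoff. Bose and Ekren \cite{BE} allow smooth non-Gaussian priors when risk aversion is small, Chhaibi, Ekren and Noh \cite{CEN} allow imperfect information, and Corcuera and Di Nunno \cite{CN} give equilibrium conditions for path-dependent pricing rules. We know of no existence result for a risk averse insider facing an unscheduled announcement in continuous time.

The known constructions cannot be adapted to this case. They make the insider willing to let the demand follow any path, as long as she brings the price to $\Gamma$ in the end. But an insider who waits until time $t$ must be compensated for the probability $1-e^{-rt}$ of earning nothing, and a utility that is bounded above cannot compensate her for large $t$. There are therefore paths that an insider with value $v$ never allows (Corollary \ref{c:nobridge}). Market makers who observe such a path know that $\Gamma\neq v$, so the set of values that remain possible is one of the unknowns.

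Our main result, Theorem \ref{t:exist}, is that a regular equilibrium exists for exponential utility with any risk aversion, any $r$, and any bounded payoff. The prior need have neither a density nor finite support. Theorem \ref{t:structure} describes all regular equilibria. The price is a function of the profile of continuation utilities of all types of insider, and this function does not depend on time or on the prior. The values not yet ruled out form a compact set that shrinks to $\{\Gamma\}$. For a Bernoulli payoff the pricing rule is unique among regular equilibria and the expected demand leans against the price (Theorem \ref{t:bern}). In that case \emph{all three features above fail for every positive risk aversion, however small.} Strong-form efficiency in finite time was found by Caldentey and Stacchetti \cite{CS} for a risk neutral insider who keeps receiving new information, and predictable demand by \c{C}etin and Danilova \cite{CD} for risk averse market makers. Here the information is static and the market makers are risk neutral.

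We use a change of drift and of measure familiar from the fixed-date problem \cite{BE,CEN}. The new observation is that it turns the incentive constraints of all types, at all times, into \emph{linear} constraints on one positive martingale. The equilibrium price is the volatility, up to a constant, of the cheapest martingale satisfying them. With a fixed date this martingale would be a normalised maximum likelihood in the sense of Shtarkov \cite{S}. With a random date we have no formula for it, but convexity and stationarity yield an identity for Kyle's lambda that bounds the drift of the demand. A fixed point argument then matches the prior, and the insider's strategy is obtained by verifying Jacod's condition \cite{J}.

Section \ref{s:setup} describes the model. Section \ref{s:eq} solves the insider's problem, constructs the pricing rules and proves the main theorems. Section \ref{s:conc} concludes, and two longer proofs are given in the appendices.

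\section{The setup}\label{s:setup}
The payoff $\Gamma$ is bounded and has law $\nu$. An affine change of $\Gamma$ only rescales the risk aversion, so we assume that $\Gamma\in[0,1]$. It is announced at an exponential time $\tau$ with rate $r>0$, independent of everything else. The interest rate is zero, and there are three kinds of agents.
\begin{itemize}
\item[i)] The cumulative demand of the noise traders is a standard Brownian motion $B$, independent of $\Gamma$.
\item[ii)] The insider knows $\Gamma$ but not $\tau$. She trades at rate $\alpha$, observes the total demand $X=B+\int_0^\cdot\alpha_sds$, and has utility $-e^{-\gamma x}$, where $\gamma>0$.
\item[iii)] Risk neutral competitive market makers observe $X$. They quote $P_t$ before $\tau$ and $\Gamma$ from $\tau$ on.
\end{itemize}
As in \cite{C}, the processes $X$, $\alpha$ and $P$ are defined for all $t\geq0$ and describe the market conditionally on no announcement.

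We work in weak formulation, as Qiao and Zhang \cite{QZ} do, but with no bound on the trading rate. Let $X$ be the coordinate process on the space of continuous paths starting at $0$, with natural filtration $(\cF_t)$ and Wiener measure $\bbW$. A relation between measures holds \emph{locally} if it holds on every $\cF_t$. Null sets are added to filtrations only on bounded time intervals.

\begin{definition}
A pricing rule is a progressively measurable process $P$ with values in $[0,1]$. Rules that agree $dt\otimes\bbW$-a.e.\ are identified. A strategy is a probability measure $Q$ that is locally absolutely continuous with respect to $\bbW$.
\end{definition}
By \cite[Chapter 7]{LS}, strategies are exactly the laws of weak solutions of $dX_t=\alpha_t(X)dt+dB_t$ with $\int_0^t\alpha_s^2ds<\infty$ a.s.\ for all $t$, and $Q$ and its \emph{rate} $\alpha$ determine each other. If $\Gamma=v$, the insider's wealth at the announcement is $W_\tau$, where $W_t=\int_0^t(v-P_s)\alpha_sds$. She therefore minimises
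\[
c(v,Q):=\bbE^Q\int_0^\infty re^{-rt}e^{-\gamma W_t}dt .
\]

\begin{definition}
An equilibrium consists of a pricing rule $P$ and a probability kernel $(Q^v)_{v\in[0,1]}$ such that
\begin{enumerate}
\item for $\nu$-a.e.\ $v$, $Q^v$ is a strategy that minimises $c(v,\cdot)$;
\item $P_t=\bbE[\Gamma|\cF_t]$ for a.e.\ $t$, when $(\Gamma,X)$ has the law $\bbP:=\nu(dv)Q^v(d\omega)$.
\end{enumerate}
It is regular if $\int Q^v\nu(dv)$, the law of $X$, is locally equivalent to $\bbW$.
\end{definition}
Regularity says that no history is off the equilibrium path. Every equilibrium with an inconspicuous insider is regular. Below, $C$ and $c$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $r$ and $\gamma$.

\section{Insider's optimisation problem and the equilibrium}\label{s:eq}
\subsection{The insider's problem}
Given a pricing rule $P$, put
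\begin{equation}\label{e:w}
\begin{split}
w_t(v)&:=\exp\Big(-rt-\gamma\int_0^t(v-P_s)dX_s+\frac{\gamma^2}{2}\int_0^t(v-P_s)^2ds\Big),\\
I_t(v)&:=r\int_0^tw_s(v)ds .
\end{split}
\end{equation}
Both are continuous in $(t,v)$. We shall consider bounded functions $f$ on $[0,1]$ such that, a.s.,
\begin{equation}\label{e:cover}
f(v)\leq I_t(v)+w_t(v)\qquad\text{for all }t\geq0,\ v\in[0,1].
\end{equation}
The graph of $f$ has a countable dense subset, so it suffices that the inequality hold a.s.\ for each fixed $(t,v)$.

\begin{proposition}\label{p:ins}
Let $k(v):=\inf_Qc(v,Q)$. Then $k$ is the largest function satisfying \eqref{e:cover} under $\bbW$. It is upper semicontinuous and takes values in $[0,1]$. A strategy $Q$ is optimal for $v$ if and only if $I_t(v)\leq k(v)$ for all $t$, $Q$-a.s.
\end{proposition}
\begin{proof}
Fix $v$. For a strategy $Q$ with rate $\alpha$, let $\hat Q$ have the density process $\mathcal E=\mathcal E(\gamma\int(v-P)dB)$ with respect to $Q$. Its rate is $\alpha+\gamma(v-P)$. Since $P$ is bounded, $Q\mapsto\hat Q$ is a bijection of the set of strategies, and $Q$ and $\hat Q$ are locally equivalent. From $e^{-rt-\gamma W_t}=w_t(v)\mathcal E_t$ we get
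\begin{equation}\label{e:cost}
c(v,Q)=\bbE^{\hat Q}[I_\infty(v)].
\end{equation}
If $I_\infty(v)<\infty$, then $\liminf_{t}w_t(v)=0$. Hence \eqref{e:cover} implies $I_\infty(v)\geq f(v)$ a.s.\ under every strategy, and $f\leq k$.

Conversely, let $A\in\cF_t$ with $\bbW(A)>0$. Let $\hat Q$ equal $\bbW(\cdot|A)$ on $\cF_t$ and have rate $\gamma(v-P)$ after $t$. Then $e^{rs}w_s(v)$, $s\geq t$, is a $\hat Q$-martingale, and \eqref{e:cost} gives $k(v)\leq\bbE^{\bbW}[I_t(v)+w_t(v)|A]$. As $A$ is arbitrary, $k$ satisfies \eqref{e:cover}. In particular $k\leq1$.

Consequently $k(v)<a$ if and only if $\bbW(I_t(v)+w_t(v)<a)>0$ for some $t$, and this is an open condition on $v$. Finally, $I_\infty(v)\geq k(v)$ under every strategy, so $Q$ is optimal if and only if $I_t(v)\leq k(v)$ for all $t$, $\hat Q$-a.s. By local equivalence we may replace $\hat Q$ with $Q$.
\end{proof}

For $f$ satisfying \eqref{e:cover} define
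\[
\rho_t:=f-I_t,\qquad K_t:=\rho_t/w_t\leq1,\qquad \cS_t:=\{v:\rho_t(v)\geq0\},\qquad D_t:=\diam\cS_t .
\]
The sets $\cS_t$ decrease, and they are compact if $f$ is upper semicontinuous. When $f=k$, the insider behaves optimally exactly when she keeps her value in $\cS_t$, and one may think of $-K_t(v)$ as her continuation utility. By It\^o's formula,
\begin{equation}\label{e:K}
dK_t(v)=\gamma(v-P_t)K_t(v)dX_t+r(K_t(v)-1)dt .
\end{equation}
Thus $e^{-rt}(1-K_t(v))$ is a non-negative $\bbW$-local martingale. This excludes bridges such as those of \cite{C}.

\begin{corollary}\label{c:nobridge}
If an optimal strategy for $v$ is locally equivalent to $\bbW$, then $P\equiv v$.
\end{corollary}
\begin{proof}
With $f=k$ we have $0\leq K(v)\leq1$, $\bbW$-a.s. So $e^{-rt}(1-K_t(v))$ is a bounded martingale with limit $0$. Hence $K(v)\equiv1$, and \eqref{e:K} gives $P\equiv v$.
\end{proof}

\subsection{The pricing rule}
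In a regular equilibrium $\cS_t$ must be non-empty for all $t$, $\bbW$-a.s. We now find all pairs $(P,f)$ with this property. Put
\begin{equation}\label{e:YN}
Y:=X+\gamma\int_0^\cdot P_sds,\qquad N:=\mathcal E\Big(\gamma\int_0^\cdot P_sdY_s\Big),\qquad Z_t(v):=e^{\gamma vY_t-\gamma^2v^2t/2}.
\end{equation}
Under the measure with density process $1/N$ with respect to $\bbW$, the process $Y$ is a Brownian motion and $N$ is a martingale. Moreover,
\begin{equation}\label{e:wN}
w_t(v)=e^{-rt}N_t/Z_t(v).
\end{equation}
So \eqref{e:cover} is linear in $N$, which we take as the unknown.

Until the end of Proposition \ref{p:price}, $Y$ is a Brownian motion in some filtration, under a measure $\bbM$. A non-negative continuous martingale $N$, with $N_0$ constant, \emph{covers} a bounded function $f$ if \eqref{e:cover} holds with $w$ defined by \eqref{e:wN}. Equivalently $R_t\leq N_t$, where $R_t:=e^{rt}Z_t\rho_t$. For $s\leq t$,
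\begin{equation}\label{e:flow}
R_t=e^{r(t-s)}\frac{Z_t}{Z_s}R_s-r\int_s^te^{r(t-q)}\frac{Z_t}{Z_q}N_qdq .
\end{equation}
Define
\[
u(f):=\inf\{N_0:N\text{ covers }f\}.
\]
The projection of a cover on the filtration of $Y$ is again a cover, so $u$ does not depend on the filtration. By \eqref{e:flow}, conditionally on the past at time $t$, the martingale $N_{t+\cdot}$ covers $R_t$. Hence every cover satisfies
\begin{equation}\label{e:Ngeq}
N_t\geq u(R_t).
\end{equation}

\begin{lemma}\label{l:u}
The functional $u$ is increasing and sublinear, and $u(f)=u(f^+)$. There is a constant $C_0$ such that $\sup f^+\leq u(f)\leq C_0\sup f^+$, so $u$ is $C_0$-Lipschitz for the uniform norm. For constants $a\geq0$,
\begin{equation}\label{e:shift}
u(f)-u(f-a)\geq\min(a,\sup f^+).
\end{equation}
\end{lemma}
\begin{proof}
The first assertions follow from linearity and $I+w\geq0$. The lower bound is \eqref{e:cover} at $t=0$. For the upper bound take the mixture $N=\int_{-1}^2Z(x)dx$. Since $\cosh\geq1$,
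\[
\frac{N_t}{Z_t(v)}\geq\int_{-1}^1e^{\gamma x(Y_t-\gamma vt)-\gamma^2x^2t/2}dx\geq\psi(t):=\int_{-1}^1e^{-\gamma^2x^2t/2}dx .
\]
As $\psi$ decreases, $N$ covers the positive constant $\int_0^\infty re^{-rt}\psi(t)dt$.

Let $m=\sup f^+$. If $a\geq m$, then $u(f-a)=0$. If $a<m$, then $(f-a)^+\leq(1-a/m)f^+$. In both cases \eqref{e:shift} follows from $u(f)\geq m$.
\end{proof}

By the lemma, for every path of $Y$ the differential equation
\begin{equation}\label{e:ode}
\frac{d\rho_t}{dt}=-r\,\frac{u(Z_t\rho_t)}{Z_t},\qquad\rho_0=f,
\end{equation}
has a unique solution in the space of bounded functions. Put $R_t=e^{rt}Z_t\rho_t$ and $N^f_t:=u(R_t)$. Then \eqref{e:flow} holds with $N=N^f$, and $R_t\leq N^f_t$. The next proof shows that $u$ is a decoupling field in the sense of \cite{MWZZ}.

\begin{proposition}\label{p:mart}
$N^f$ is a martingale. Hence it is a cover of $f$ that attains $u(f)$.
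\end{proposition}
\begin{proof}
We use the filtration of $Y$. For a martingale $N$ on $[0,\delta]$ define $R^N$ by \eqref{e:flow} with $R_0=f$. By the independence of the increments of $Y$,
\[
\|u(R^N_\delta)-u(R^{N'}_\delta)\|_1\leq C_0r\int_0^\delta e^{rs}\,\bbE\sup_vZ_s(v)\,ds\ \|N_\delta-N'_\delta\|_1\leq\tfrac13\|N_\delta-N'_\delta\|_1
\]
for all $\delta\leq\delta_0(r,\gamma)$. So for each integrable $\xi\geq0$, measurable at time $\delta$, there is a unique martingale $M^\xi$ with $M^\xi_\delta=u(R^{M^\xi}_\delta)+\xi$. Moreover $\|M^\xi_\delta-M^0_\delta\|_1\leq\frac32\bbE\xi$, and therefore
\[
\tfrac12\bbE\xi\leq M^\xi_0-M^0_0\leq\tfrac32\bbE\xi .
\]
By \eqref{e:Ngeq} every cover is of the form $M^\xi$ on $[0,\delta]$. Thus $u(f)\geq M^0_0$.

For the converse take a constant $\xi=\eps>0$ and put $\eps'=\eps/(2C_0+1)$. The values of $R_\delta$ lie in a separable set of functions, in which we fix a dense sequence $(g_i)$. Choose a cover of $g_i+\eps'$ whose initial value is at most $u(g_i+\eps')+\eps'$. Continue $M^\eps$ after $\delta$ with the cover of the first index $i$ such that $\|R_\delta-g_i\|<\eps'$, plus the constant that makes it continuous at $\delta$. This constant is non-negative. The resulting martingale satisfies \eqref{e:cover} for $t\geq\delta$. It does so for $t<\delta$ as well, because $I(v)+w(v)$ is a martingale under the measure with density process $Z(v)$. Hence $u(f)\leq M_0^0+3\eps/2$.

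We have shown that $M^0_0=u(f)$. Applying this conditionally at time $t$, with horizon $\delta-t$, gives $M^0_t=u(R_t)$. So $M^0=N^f$ on $[0,\delta]$, and we iterate.
\end{proof}

The next lemma shows that under any other cover all values are eventually eliminated with positive probability.

\begin{lemma}\label{l:gap}
Let $N$ cover $f$ and let $\zeta:=\inf\{t:\sup\rho_t\leq0\}$. Then
\[
N_0-u(f)\leq\bbE[e^{-r(T\wedge\zeta)}N_T]\qquad\text{for all }T.
\]
If $\zeta=\infty$ a.s., then $N=N^f$.
\end{lemma}
\begin{proof}
Put $G=N-u(R)\in[0,N]$ and $g(t)=\bbE[e^{-r(t\wedge\zeta)}G_t]$. The function $g$ is continuous, and it suffices to show that it is non-decreasing. Indeed, if $\zeta=\infty$, then $g(t)\leq e^{-rT}N_0$ for all $T\geq t$, so that $G=0$.

Let $(\hat R,\hat N)$ be obtained by starting \eqref{e:ode} at time $t$ from $\rho_t$. By \eqref{e:flow}, $\hat R_{t+\eps}-R_{t+\eps}=r\eps G_t+o(\eps)$, where the uniform norm of the error is $o(\eps)$ in $L^1$. By Proposition \ref{p:mart} and \eqref{e:shift},
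\begin{align*}
\bbE[e^{-r(t\wedge\zeta)}(G_{t+\eps}-G_t)]&=\bbE[e^{-r(t\wedge\zeta)}(u(\hat R_{t+\eps})-u(R_{t+\eps}))]\\
&\geq\bbE[e^{-r(t\wedge\zeta)}\min(r\eps G_t,\sup\hat R^+_{t+\eps})]-o(\eps)\\
&\geq r\eps\,\bbE[e^{-rt}G_t;\zeta>t]-o(\eps).
\end{align*}
The change in the discount factor costs at most $r\eps\,\bbE[e^{-rt}G_{t+\eps};\zeta>t]$. So the lower right derivative of $g$ is non-negative everywhere.
\end{proof}

For upper semicontinuous $f,g\geq0$ let $d(f,g)$ be the Hausdorff distance between the compact sets $\{(v,y):0\leq y\leq f(v)\}$ and $\{(v,y):0\leq y\leq g(v)\}$. Let $\cK$ be the set of such $f$ with $u(f)=1$, equipped with $d$. For $f\in\cK$ we have $1/C_0\leq\sup f\leq1$ and
\begin{equation}\label{e:Nbound}
N^f_t\leq C_0e^{rt+\gamma|Y_t|}.
\end{equation}
Gronwall's inequality applied to \eqref{e:ode} gives the following.
\begin{itemize}
\item[(L)] For $t\leq T$ and paths with $\sup_{s\leq t}|Y_s|\leq M$, both $N^f_t$ and $\sup\rho_t$ are bounded above and away from $0$, and $N^f_t$ is a Lipschitz function of $Y|_{[0,t]}$. The constants depend only on $r,\gamma,M$ and $T$.
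\end{itemize}
In particular $\cS_t$ is never empty when $N=N^f$.

\begin{lemma}\label{l:cont}
The functional $u$ is continuous for $d$, and $\cK$ is compact. Let $f_n\to f$ in $\cK$. Then, for every path and every $t$, $N^{f_n}_t\to N^f_t$, $\sup K^n_t\to\sup K_t$, and every limit point of the sets $\cS^n_t$ lies in $\cS_t$.
\end{lemma}
\begin{proof}
Suppose that $d(f,g)\leq\delta$ and $u(f\vee g)=1$. The martingale $N=N^{f\vee g}$ covers $g$. On $\{\sup_{s\leq T}|Y_s|\leq M\}$, property (L) shows that $\sup(f\vee g-I_T)$ is bounded away from $0$ and that $I_T$ is uniformly Lipschitz in $v$. Hence $\sup(g-I_T)>0$ on this event once $\delta\leq\delta(M,T)$. By Lemma \ref{l:gap},
\[
1-u(g)\leq e^{-rT}+\bbE\big[N_T;\sup_{s\leq T}|Y_s|>M\big].
\]
By \eqref{e:Nbound} the right side can be made small uniformly in $f$ and $g$. The same bound holds for $1-u(f)$, and continuity follows by homogeneity. Upper semicontinuous functions with values in $[0,1]$ form a $d$-compact set, so $\cK$ is compact.

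Let $I$ correspond to $f$. Then $Z_t(f_n-I_t)^+\to Z_t(f-I_t)^+$ for $d$. So on bounded intervals
\[
|N^{f_n}_t-N^f_t|\leq\eps_n(t)+C'\int_0^t|N^{f_n}_s-N^f_s|ds,
\]
where $\eps_n\to0$ boundedly and $C'$ depends on the path. Hence $N^{f_n}_t\to N^f_t$, and $I^n_t\to I_t$ uniformly in $v$. The other assertions follow.
\end{proof}

The following proposition is proved in Appendix \ref{a:price}.

\begin{proposition}\label{p:price}
For $f\in\cK$ there is a continuous process $P^f$, adapted to $Y$, such that $dN^f=\gamma P^fN^fdY$ and $P^f_t\in\conv\cS_t$. With $X=Y-\gamma\int_0^\cdot P^f_sds$,
\begin{equation}\label{e:dP}
dP^f_t=\lambda_t(dX_t-\mu_tdt),\qquad\frac{2r}{\gamma}(1-\sup K_t)\leq\lambda_t\leq C,\qquad|\mu_t|\leq\frac\gamma2D_t .
\end{equation}
If $f_n\to f$ in $\cK$, then $P^{f_n}_t\to P^f_t$ in $\bbM$-probability for every $t$.
\end{proposition}

In particular $p(f):=P^f_0$ is a continuous function on $\cK$. Restarting \eqref{e:ode} at time $t$ shows that
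\begin{equation}\label{e:markov}
P^f_t=p(K_t^+).
\end{equation}
So far $P^f$ is a functional of $Y$, whereas the market makers observe $X$.

\begin{proposition}\label{p:rule}
For $f\in\cK$ the equation $Y=X+\gamma\int_0^\cdot P^f_s(Y)ds$ has a unique strong solution under $\bbW$. Thus $P^f$ defines a pricing rule, for which, $\bbW$-a.s., \eqref{e:cover} holds and $\cS_t\neq\emptyset$ for all $t$. Conversely, if a pricing rule $P$ and an upper semicontinuous $f\geq0$ have these two properties, then $f\in\cK$ and $P=P^f$.
\end{proposition}
\begin{proof}
Take a predictable $[0,1]$-valued version of $P^f$. By Girsanov's theorem a weak solution exists, and every solution satisfies
\[
\log N^f_t(Y)=\gamma\int_0^tP^f_s(Y)dX_s+\frac{\gamma^2}2\int_0^tP^f_s(Y)^2ds .
\]
Let $Y,Y'$ be two solutions with the same $X$. Put $\Delta=P^f(Y)-P^f(Y')$ until $t+|X_t|$ reaches a given level, and $\Delta=0$ afterwards. Since $|Y_t-Y'_t|\leq\gamma\int_0^t|\Delta_s|ds$ up to that time, (L) gives $|\int_0^t\Delta_sdX_s|\leq C'\int_0^t|\Delta_s|ds$, where $C'$ depends on the level. Hence $\bbE\int_0^t\Delta_s^2ds\leq C'^2t\,\bbE\int_0^t\Delta_s^2ds$. So $\Delta=0$ on $[0,C'^{-2}/2]$ and, by iteration, everywhere. Pathwise uniqueness makes the solution strong by the Yamada--Watanabe theorem \cite[Theorem IX.1.7]{RY}. The two properties follow from Proposition \ref{p:mart} and (L).

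Conversely, define $Y$ and $N$ by \eqref{e:YN}. Then $N$ covers $f$, and $\cS_{t+1}\neq\emptyset$ implies $\sup\rho_t>0$. By Lemma \ref{l:gap}, $N=N^f(Y)$. So $u(f)=1$ and $P=P^f(Y)$, and $Y$ solves the equation above.
\end{proof}

\begin{lemma}\label{l:sigma}
Let $f\in\cK$ and $\sigma:=\inf\{t:\sup K_t=1\}$. Then $\lambda>0$ before $\sigma$, while $P^f_t=P^f_\sigma$ and $\cS_t=\{P^f_\sigma\}$ for $t>\sigma$.
\end{lemma}
\begin{proof}
The first claim is in \eqref{e:dP}. On $\{\sigma<\infty\}$ let $v$ be the smallest point with $K_\sigma(v)=1$. The non-negative local martingale $e^{-rt}(1-K_t(v))$, $t\geq\sigma$, starts at $0$ and so vanishes. By \eqref{e:K}, $P^f=v$ after $\sigma$. For $x\neq v$ the process $\omega_s=w_{\sigma+s}(x)/w_\sigma(x)$ is then a non-degenerate geometric Brownian motion, and \eqref{e:cover} gives $K_\sigma(x)\leq r\int_0^1\omega_sds+\omega_1$. The right side is arbitrarily small with positive conditional probability. Hence $K_\sigma(x)\leq0$, and $x\notin\cS_t$ for $t>\sigma$.
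\end{proof}

Let $Q^f$ be the law under which $X$ has the drift $\mu$ of \eqref{e:dP}. By the lemma, it is the only law locally equivalent to $\bbW$ under which $P^f$ is a martingale and the drift of $X$ is at most $\gamma D/2$ in absolute value. Since $X$ and $Y$ determine each other, we also regard $Q^f$ as a law of $Y$.

\subsection{General liquidation value}
We first show that all values but one are eliminated.

\begin{lemma}\label{l:shrink}
For all $f\in\cK$ and $t\geq0$, $\bbE^{Q^f}[D_t]\leq Ce^{-c\sqrt t}$. Consequently $\bigcap_t\cS_t=\{P^f_\infty\}$, $Q^f$-a.s.
\end{lemma}
\begin{proof}
Write $P=P^f$ and $Q=Q^f$. Fix $n\geq1$ and put $L=2/r+r^{-1}\log^+(8(4/3)^n/\gamma)$. We shall find $\delta>0$ and an integer $m$, depending only on $r$ and $\gamma$, such that
\begin{equation}\label{e:trial}
Q(D_{t+m+L}\leq\tfrac34D_t\,|\,\cF_t)\geq\delta\qquad\text{on }\{D_t>(3/4)^n\}.
\end{equation}
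Apply this on $\lceil2n/\delta\rceil$ consecutive intervals and compare the number of successes with a binomial variable. This gives $Q(D_{Cn^2}>(3/4)^n)\leq e^{-cn}$, and the lemma follows.

Condition on $\cF_t$ and write $\conv\cS_t=[a,a+d]$, so that $e^{-rL}<\gamma d/8$. For $t_0\geq t$ put $\phi(s)=e^{-r(s-t_0)}-e^{-rL}$ and
\[
G=\int_{t_0}^{t_0+L}\phi(s)dX_s,\qquad E=\int_{t_0}^{t_0+L}\phi(s)(P_s-P_{t_0})dX_s .
\]
By \eqref{e:w}, $w_s(v)\geq w_{t_0}(v)e^{-r(s-t_0)}\big(1-\gamma\int_{t_0}^s(v-P)dX\big)$ for $s\geq t_0$. Using $\rho_{t_0}\leq w_{t_0}$ and integrating by parts, we get for all $v$
\begin{equation}\label{e:kill}
\rho_{t_0+L}(v)/w_{t_0}(v)\leq e^{-rL}+\gamma(v-P_{t_0})G-\gamma E .
\end{equation}
Given $\cF_{t_0}$, $G$ is within $\gamma/(2r)$ of a centred normal variable whose variance is bounded below. So each of the events $\{G\geq1\}$ and $\{G\leq-1\}$ has conditional probability at least $2\delta$, for some $\delta>0$.

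Since $\mu$ is bounded, $\bbE[E^2]\leq C\int_0^\infty e^{-rs}\bbE(P_{t_0+s}-P_{t_0})^2ds$. The martingale $P$ stays in $[a,a+d]$, so that $\sum_{j\geq0}\bbE(P_{t+j+s}-P_{t+j})^2\leq(s+1)d^2$. Hence $\bbE[E^2]\leq Cd^2/m$ for some $t_0\in\{t,\dots,t+m-1\}$. We choose $m$ so that this implies $Q(|E|>d/8)\leq\delta$.

If $P_{t_0}\leq a+d/2$, then on $\{G\leq-1,|E|\leq d/8\}$ the right side of \eqref{e:kill} is negative for all $v\geq a+3d/4$. Otherwise, on $\{G\geq1,|E|\leq d/8\}$ it is negative for all $v\leq a+d/4$. This proves \eqref{e:trial}.
\end{proof}

\begin{proposition}\label{p:onto}
Let $\nu^f$ be the law of $P^f_\infty$ under $Q^f$. The map $f\mapsto\nu^f$ is continuous from $\cK$ onto the set of probability measures on $[0,1]$.
\end{proposition}
\begin{proof}
Let $f_n\to f$, and let $L^n$ be the density process of $Q^{f_n}$, as a law of $Y$, with respect to Wiener measure. Then $dL^n=\eta^ndY$, where
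\[
|\eta^n-\gamma P^{f_n}L^n|\leq\tfrac\gamma2D^nL^n,
\]
and $P^{f_n}L^n$ is a martingale. Along a subsequence $(L^n,\eta^n)$ converges weakly in $L^2$ on bounded intervals. We have $P^{f_n}\to P^f$ and $(D^n-D)^+\to0$ boundedly in probability, so both properties pass to the limit. The limit is therefore the density process of $Q^f$. It follows that $\bbE^{Q^{f_n}}g(P^{f_n}_t)\to\bbE^{Q^f}g(P^f_t)$ for Lipschitz $g$. As $|P_\infty-P_t|\leq D_t$, Lemma \ref{l:shrink} gives $\nu^{f_n}\to\nu^f$.

The image is thus compact, and it suffices to show that it contains every $\nu$ supported on finitely many points $v_1,\dots,v_m$. Identify a point $x$ of the unit simplex with the function equal to $x_i$ at $v_i$ and to $0$ elsewhere, and put $\Psi(x)=\nu^{x/u(x)}$. For $t>0$ we have $\cS_t\subset\{f>0\}$. So $\Psi$ maps the simplex into itself, and $\Psi_i(x)=0$ whenever $x_i=0$. Let $s(x)=\sum_i(\nu_i-\Psi_i(x))^+$. By Brouwer's theorem the map
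\[
x\mapsto\frac{x+(\nu-\Psi(x))^+}{1+s(x)}
\]
has a fixed point, at which $s(x)x=(\nu-\Psi(x))^+$. If $s(x)>0$, then $\Psi_i(x)>\nu_i$ for some $i$. This forces $x_i=0$ and hence $\Psi_i(x)=0$, a contradiction. So $\Psi(x)=\nu$.
\end{proof}

The insider will produce the law $Q^f$ conditioned on $\{P^f_\infty=\Gamma\}$. We must check that she can do so with an absolutely continuous order flow. This is immediate for a discrete prior. The general case is proved in Appendix \ref{a:jacod}.

\begin{proposition}\label{p:jacod}
Let $f\in\cK$. For $\nu^f$-a.e.\ $v$, the law $Q^f(\cdot\,|P^f_\infty=v)$ is a strategy.
\end{proposition}

\begin{theorem}\label{t:exist}
For every $r>0$, $\gamma>0$ and every probability measure $\nu$ on $[0,1]$ there is a regular equilibrium. One may take $P=P^f$ and $Q^v=Q^f(\cdot\,|P^f_\infty=v)$ for any $f\in\cK$ with $\nu^f=\nu$.
\end{theorem}
\begin{proof}
Such an $f$ exists by Proposition \ref{p:onto}. It satisfies \eqref{e:cover}, so $f\leq k$. For $\nu$-a.e.\ $v$, $Q^v$ is a strategy by Proposition \ref{p:jacod}, and $v\in\bigcap_t\cS_t$ holds $Q^v$-a.s.\ by Lemma \ref{l:shrink}. Thus $I_t(v)\leq f(v)\leq k(v)$ for all $t$, and $Q^v$ is optimal by Proposition \ref{p:ins}. Under $\bbP$ the demand has the law $Q^f$, which is locally equivalent to $\bbW$, and $\Gamma=P^f_\infty$. Since $P^f$ is a bounded $Q^f$-martingale, $P^f_t=\bbE[\Gamma|\cF_t]$.
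\end{proof}

\begin{theorem}\label{t:structure}
Consider any regular equilibrium, and define $K$, $\cS$ and $\sigma$ with $f=k$. Then $k\in\cK$ and $P=P^k$. In particular $P_t=p(K_t^+)$, where $K$ follows \eqref{e:K} and $p$ depends only on $r$ and $\gamma$. Moreover, the following hold under $\bbP$.
\begin{enumerate}
\item $\Gamma\in\cS_t$ for all $t$, and $\bbE[\diam\cS_t]\leq Ce^{-c\sqrt t}$. Every value other than $\Gamma$ is thus ruled out in finite time.
\item Before $\sigma$ the price follows \eqref{e:dP}, Kyle's lambda $\lambda$ is positive and bounded, and $\mu$ is the drift of $X$ in its own filtration. From $\sigma$ on, $P=\Gamma$.
\item $\sigma<\infty$ a.s.\ on the event that $\Gamma$ is an isolated point of $\supp\nu$. If there is such a point, then with positive probability the price reaches $\Gamma$ before $\tau$ and does not jump at the announcement.
\end{enumerate}
\end{theorem}
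\begin{proof}
By Proposition \ref{p:ins}, $k$ satisfies \eqref{e:cover} and $\Gamma\in\cS_t$ for all $t$, $\bbP$-a.s. By regularity $\cS_t\neq\emptyset$, $\bbW$-a.s. Proposition \ref{p:rule} now gives $k\in\cK$ and $P=P^k$.

Let $\mu'$ be the drift of $X$ in its own filtration. As $P$ is a martingale, $\lambda(\mu'-\mu)=0$. So $\mu'=\mu$ before $\sigma$, and (2) follows from Lemma \ref{l:sigma}. The law of $X$ therefore agrees with $Q^k$ up to $\sigma$. Since $D_t=0$ for $t>\sigma$, (1) follows from Lemma \ref{l:shrink}.

On the event that $\cS_t\cap\supp\nu$ is a singleton, $\Gamma$ is $\cF_t$-measurable. Then $P$ is constant after $t$, and so $\sigma\leq t$. By (1) this happens for some $t$ when $\Gamma$ is isolated. Finally, $\bbP(\sigma<\tau)=\bbE[e^{-r\sigma}]$.
\end{proof}

\subsection{Bernoulli distributed liquidation value}
We return to the payoff of Back and Baruch.

\begin{theorem}\label{t:bern}
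Suppose that $\Gamma\in\{0,1\}$ is not constant. All regular equilibria have the same pricing rule. The price reaches $\Gamma$ at an a.s.\ finite time $\sigma$, and until then
\[
dP_t=\lambda(P_t)\big(dX_t-\mu(P_t)dt\big),
\]
where $\mu(P)$ is the drift of $X$ in its own filtration. The functions $\lambda>0$ and $\mu$ are continuous on $(0,1)$ and do not depend on the prior. Moreover, $\mu>0$ on $(0,\frac12)$ and $\mu<0$ on $(\frac12,1)$. In particular there is no equilibrium in which the insider is inconspicuous.
\end{theorem}
\begin{proof}
One of the values $0$ and $1$ always lies in $\cS_t$. So Proposition \ref{p:rule} applies to $f=k\one_{\{0,1\}}$, and $P=P^f$. Both $f(0)$ and $f(1)$ are positive, because both types have an optimal strategy. Writing functions on $\{0,1\}$ as pairs, we have $f=(1,e^{\gamma x})/U(x)$ for some $x$, where $U(x)=u(1,e^{\gamma x})$. Let $h(x)$ be the corresponding initial price $p(f)$.

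By \eqref{e:formula} below, $h=U'/(\gamma U)$ a.e. As $h$ is continuous, $U$ is $C^1$, and so is $u$ on the open quadrant. By convexity $e^{-\gamma x}U'(x)$ is non-decreasing. Hence $d\log h\geq\gamma(1-h)dx$ where $h>0$. So $h$ is non-decreasing, and it is strictly increasing where $0<h<1$. The equation $h(x)=\bbE[\Gamma]$ therefore determines $x$, and with it the pricing rule.

By Theorem \ref{t:structure}, $\sigma<\infty$. Before $\sigma$ we have $0<P_t<1$, since a martingale with values in $[0,1]$ is absorbed at the endpoints. Hence both $K_t(0)$ and $K_t(1)$ are positive. By \eqref{e:markov}, $K_t=(1,e^{\gamma x_t})/U(x_t)$ with $x_t=h^{-1}(P_t)$. The expressions in \eqref{e:formula} are continuous on the open quadrant, so they survive the passage to the limit in Appendix \ref{a:price}. They read
\begin{align*}
\lambda&=\gamma P(1-P)+\frac{2r}\gamma\Big(\frac{P}{K(1)}+\frac{1-P}{K(0)}-1\Big),\\
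\lambda\mu&=rP(1-P)\Big(\frac1{K(1)}-\frac1{K(0)}\Big).
\end{align*}
Thus $\mu$ has the sign of $-x_t$. By Proposition \ref{p:rule}, the rule $1-P^f(-X)$ is the one associated with $f(1-\cdot)$. So $h(-x)=1-h(x)$ and $h(0)=\frac12$, which gives the sign of $\mu$. An inconspicuous equilibrium would be regular with $\mu(P)=0$, so that $P=\frac12$ before $\sigma$. This is impossible because $\lambda>0$.
\end{proof}

\section{Conclusion}\label{s:conc}
We have shown that Kyle's model with an exponential horizon has an equilibrium for every bounded payoff when the insider has exponential utility, and we have identified the pricing rules of all regular equilibria. A risk averse insider will not wait indefinitely for a large profit. The market makers exploit this and learn by elimination, so that a payoff with finitely many values may be fully priced before it is announced.

Several questions remain open. We have not shown that the prior determines the pricing rule when there are more than two values, nor that the insider's equation has a strong solution. Unbounded payoffs, including the Gaussian one, are not covered, because the bounds in \eqref{e:dP} depend on the range of $\Gamma$.

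\appendix
\section{Proof of Proposition \ref{p:price}}\label{a:price}
\emph{Step 1. An identity for finitely many values.} Fix distinct points $v_1,\dots,v_m$, identify functions supported on them with vectors, and let $V=\mathrm{diag}(v_i)$. Then $u$ is convex and Lipschitz on $\bbR^m$, $N=u(R)$, and
\begin{equation}\label{e:Rsde}
dR=\gamma VR\,dY+r(R-u(R)\one)dt .
\end{equation}
By Lemma \ref{l:u}, every $n\in\partial u(x)$ satisfies $n\geq0$, $n\cdot x=u(x)$ and $n\cdot\one\leq C_0$, and $n_i=0$ if $x_i<0$. Alexandrov's theorem \cite[Theorem 14.25]{V} states that a.e.\ $x$ is a \emph{smooth point}: there are a vector $n$ and a symmetric matrix $H$ such that
\[
u(x+y)=u(x)+n\cdot y+\tfrac12y\cdot Hy+o(|y|^2),\qquad\partial u(x+y)\subset n+Hy+o(|y|).
\]
Homogeneity gives $Hx=0$. Start \eqref{e:Rsde} from a smooth point. By Proposition \ref{p:mart}, $\bbE u(R_\eps)=u(x)$. The remainder in the expansion is $O(|y|^2)$ globally, so letting $\eps\to0$ yields
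\begin{equation}\label{e:pde}
\frac{\gamma^2}2\,Vx\cdot HVx=r\,u(x)\,(n\cdot\one-1).
\end{equation}

\emph{Step 2. The gradient process.} For each path and each $t$, the map $f\mapsto R_t$ is a bi-Lipschitz bijection of $\bbR^m$. By Fubini's theorem, a.e.\ $f$ is \emph{good}, in the sense that $R_t$ is a smooth point $dt\otimes\bbM$-a.e. The good points form a cone. Fix a good $f\geq0$ with $u(f)=1$, and let $n_t$ and $H_t$ be the derivatives of $u$ at $R_t$.

By dominated convergence and Gronwall's inequality in \eqref{e:ode}, $R_t$ has partial derivatives with respect to $f$. Their matrix $\Phi$ solves
\[
d\Phi=\gamma V\Phi\,dY+r(\Phi-\one n^{\top}\Phi)dt,\qquad\Phi_0=\mathrm{Id},
\]
and is therefore invertible. The difference quotients of $N$ with respect to $f$ are martingales. They are bounded in every $L^q$, since \eqref{e:Rsde} has Lipschitz coefficients. So $\Phi^\top n$ agrees a.e.\ with a continuous martingale. Consequently $n$ has a version that is an It\^o process, with $n_t\in\partial u(R_t)$ for all $t$ by continuity. Setting the drift of $\Phi^\top n$ to zero gives, for some process $z$,
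\[
dn=z\,dY+\big(r(n\cdot\one-1)n-\gamma Vz\big)dt .
\]
By Lebesgue's differentiation theorem, $n_{t+\eps}-n_t=z_t(Y_{t+\eps}-Y_t)+o(\sqrt\eps)$ in probability for a.e.\ $t$. Comparing with the expansion of $\partial u$, we find $z=\gamma HVR$.

\emph{Step 3. The price.} We have $N=n\cdot R$ and $z\cdot R=0$, so $dN=\gamma\,n\cdot VR\,dY$. Thus $NP=n\cdot VR$. Put
\[
\pi_i:=n_iK(v_i)\geq0,\qquad a_i:=n_i(1-K(v_i))\geq0,\qquad A:=\sum_ia_i .
\]
Then $\sum\pi_i=1$ and $A=n\cdot\one-1$. In particular $1-\sup K\leq A\leq C_0$. By It\^o's formula and \eqref{e:pde},
\[
d(NP)=N\Big(\frac{2r}\gamma A+\gamma\sum\pi_iv_i^2\Big)dY-rN\sum n_i(v_i-P)dt .
\]
It follows that $dP=\lambda(dX-\mu dt)$, where
\begin{equation}\label{e:formula}
P=\sum\pi_iv_i,\qquad\lambda=\gamma\sum\pi_i(v_i-P)^2+\frac{2r}\gamma A,\qquad\lambda\mu=r\sum a_i(v_i-P).
\end{equation}
Both $\pi$ and $a$ are supported on $\cS_t$. Hence $P_t\in\conv\cS_t$ and $|\lambda\mu|\leq rAD\leq\frac\gamma2D\lambda$. This proves \eqref{e:dP} for good $f$.

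\emph{Step 4. Passage to the limit.} Good finitely supported functions are dense in $\cK$. Let such functions $f_n$ converge to $f$. By Lemma \ref{l:cont} and \eqref{e:Nbound}, $N^{f_n}_T\to N^f_T$ in $L^2$ for every $T$. Define $P^f$ by the martingale representation of $N^f>0$. It\^o's isometry shows that $P^{f_n}\to P^f$ in $dt\otimes\bbM$-measure on bounded intervals.

By \eqref{e:dP}, $\bbE|P^{f_n}_t-P^{f_n}_s|^4\leq C|t-s|^2$ for $|t-s|\leq1$. So $P^f$ has a continuous version with the same bound, and $P^{f_n}_t\to P^f_t$ in probability for every $t$. The same argument now applies to any convergent sequence in $\cK$. Lemma \ref{l:cont} gives $P^f_t\in\conv\cS_t$ for rational $t$, and hence for all $t$.

Finally, take weak $L^2$ limits $\lambda$ and $b$ of $\lambda^n$ and $\lambda^n\mu^n$ along a subsequence. Then $dP^f=\lambda\,dX-b\,dt$. By Lemma \ref{l:cont} the bounds on $\lambda$ persist, and $|b|\leq\frac\gamma2D\lambda$. Put $\mu=b/\lambda$, with $\mu=0$ where $\lambda=0$. \qed

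\section{Proof of Proposition \ref{p:jacod}}\label{a:jacod}
We work on the path space of $Y$ with Wiener measure $\bbM$. The objects $N=N^f$, $w$, $I$, $\rho$ and $\cS$ are defined for every path by \eqref{e:ode}, and $\partial$ denotes the derivative with respect to the value. It suffices to find a finite measure $\eta$ on $[0,1]$ such that, for every $t_0$,
\begin{equation}\label{e:goal}
\text{the $Q^f$-law of }(Y|_{[0,t_0]},P^f_\infty)\text{ has a density with respect to }\bbM\otimes\eta .
\end{equation}

\emph{Step 1. Tame paths.} Let $\bbM^N$ and $\bbM^v$ have the density processes $N$ and $Z(v)$ with respect to $\bbM$. Under $\bbM^N$ the process $X$ is a Brownian motion. By \eqref{e:dP} and Lemma \ref{l:shrink}, $\int_0^\infty\mu_s^2ds<\infty$, $Q^f$-a.s. So the density process of $Q^f$ with respect to $\bbM^N$ has a finite limit $Q^f$-a.s., and $Q^f\ll\bbM^N$ on the whole $\sigma$-algebra. The events
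\[
\cT_t:=\{|Y_s|\leq2\gamma s\text{ and }D_s\leq s^{-4}\text{ for all }s\geq t\}
\]
increase, and $Q^f(\cT_t)\to1$. Indeed, the drift of $Y$ is at most $3\gamma/2$ in absolute value, and the bound on $D$ follows from Lemma \ref{l:shrink} and the Borel--Cantelli lemma.

On $\cT_t$ write $\Gamma$ for the only point of $\bigcap_s\cS_s$. It equals $P^f_\infty$, $Q^f$-a.s. For $s\geq t$,
\[
\ell_s(x):=\partial\log w_s(x)=\gamma^2xs-\gamma Y_s\qquad\text{satisfies}\qquad|\ell_s|\leq3\gamma^2s .
\]
From now on $t$ exceeds a constant that depends only on $r$ and $\gamma$. In particular, for $s\geq t$ the functions $w_s$ and $Z_s$ vary by a factor of at most $2$ on intervals of length $4s^{-4}$.

Let $s\geq t$. A point $x\in\cS_s\setminus\{\Gamma\}$ is eliminated at a finite time $s'$, so that $\rho_s(x)=r\int_s^{s'}w_q(x)dq\leq2r\int_s^\infty w_q(\Gamma)dq\leq2\rho_s(\Gamma)$. With Lemma \ref{l:u} this gives $\rho_s(\Gamma)\leq w_s(\Gamma)\leq4C_0\rho_s(\Gamma)$. Since $d\rho_s=-rw_sds$, we conclude that
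\begin{equation}\label{e:size}
C^{-1}e^{-4C_0r(s-t)}\leq w_s(\Gamma)/w_t(\Gamma)\leq Ce^{-r(s-t)},\qquad s\geq t .
\end{equation}

\emph{Step 2. The dominating measure.} By \eqref{e:size} and the bound on $\ell$, the function $I_\infty$ is finite and $C^2$ near $\Gamma$. Also $f\leq I_\infty$, with equality at $\Gamma$. With $\Theta:=\partial I_\infty(\Gamma)$, the point $(\Gamma,\Theta)$ therefore lies in $\cM:=\bigcup_{j\geq1}\cM_j$, where
\[
\cM_j:=\{(v,\theta):f(x)\leq f(v)+\theta(x-v)+j(x-v)^2\text{ for all }x\in[0,1]\}.
\]
These sets are closed. Two points of $\cM_j$ satisfy $(\theta-\theta')(v-v')\leq2j(v-v')^2$. Hence $(v,\theta)\mapsto(2j+1)v-\theta$ is bi-Lipschitz on $\cM_j$, and the one-dimensional Hausdorff measure $\mathcal H^1$ is $\sigma$-finite on $\cM$. Let $\eta$ be the first marginal of a finite measure equivalent to $\mathcal H^1|_{\cM}$.

Fix the path up to time $t$, and let $\bbM^N$ and $\bbM^v$ now denote the conditional laws of its continuation. Constants written $C_t$ may depend on this initial path. We shall show that, for all $(v,\theta)\in[0,1]\times\bbR$ and all $\eps\leq\eps_0(t)$,
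\begin{equation}\label{e:ball}
\bbM^N(\cA)\leq C_t\eps,\qquad\text{where }\cA:=\cT_t\cap\{|\Gamma-v|\leq\eps,\ |\Theta-\theta|\leq\eps\}.
\end{equation}
Then the conditional law of $(\Gamma,\Theta)$ on $\cT_t$ does not charge $\mathcal H^1$-null sets. So the conditional law of $\Gamma$ on $\cT_t$ is absolutely continuous with respect to $\eta$. Using $Q^f\ll\bbM^N$ and letting $t\to\infty$, we obtain \eqref{e:goal}.

\emph{Step 3. Reduction to a finite horizon.} Let $T=\frac2r\log\frac1\eps$, with $\eps$ so small that $T\geq t+2$ and $\eps\leq T^{-4}$. Put $m=w_t(v)$, so that $C_t^{-1}\leq m\leq C_t$, and
\[
J_s:=[v-2s^{-4},v+2s^{-4}]\cap[0,1].
\]
For a path in $\cA$ and $t\leq s\leq T$ we have $\cS_s\subset J_s$. By \eqref{e:size},
\begin{equation}\label{e:size2}
\sup_{J_s}w_s\leq Cme^{-r(s-t)},\qquad w_s(v)\geq m/C\quad\text{if }s\leq t+2 .
\end{equation}
It follows that $|\partial^2I_T|\leq C_t$ on $J_T$. By \eqref{e:size} we also have $|\Theta-\partial I_T(\Gamma)|\leq C_tTe^{-rT}$. Therefore
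\begin{equation}\label{e:slope}
|\partial I_T(v)-\theta|\leq C_t\eps .
\end{equation}

Let $\cA_T$ be the set of restrictions to $[0,T]$ of paths in $\cA$. It is analytic, hence universally measurable. By \eqref{e:wN}, the density of $\bbM^N$ with respect to $\bbM^v$ at time $T$ is $e^{r(T-t)}w_T(v)/m$, which is at most $C$ on $\cA_T$. So $\bbM^N(\cA)\leq C\,\bbM^v(\cA_T)$.

Let $h_s=\min((s-t)^+,1)$. Under $\bbM^v$ the variable $Y_{t+1}-Y_t$ is normal with variance $1$, and it is independent of $Y-(Y_{t+1}-Y_t)h$. To prove \eqref{e:ball} it is therefore enough to show that
\begin{equation}\label{e:slice}
y\in\cA_T\text{ and }\bar y:=y+ah\in\cA_T\qquad\text{imply}\qquad|a|\leq C_t\eps .
\end{equation}

\emph{Step 4. Proof of \eqref{e:slice}.} Bars refer to the path $\bar y$. Put
\[
\Delta_s=\bar I_s-I_s,\qquad g_s=\Delta_s(v),\qquad b=\sup_{t\leq s\leq T}\ \sup_{J_s}|\partial\Delta_s|,\qquad z_s=Z_s/Z_s(v),
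\]
and $u_s(\cdot)=u(\cdot\,\one_{J_s})$. Then $\Delta_t=0$, $\bar\rho_s=\rho_s-\Delta_s$, $w_s(v)=u_s(z_s\rho_s)$ and $w_s=w_s(v)/z_s$. The last two identities also hold for $\bar y$. Since $|a|\leq4\gamma(t+1)$, on $J_s$ we have
\[
\tfrac12\leq z_s,\bar z_s\leq2,\qquad|\bar z_s-z_s|\leq Cs^{-4}|a|,\qquad|\Delta_s-g_s|\leq2s^{-4}b,\qquad\bar\rho_s^+\leq Cm .
\]
As $u$ is Lipschitz and depends only on positive parts, it follows that
\[
\bar w_s(v)-w_s(v)=-q_s+O\big(s^{-4}(b+|a|m)\big),\qquad q_s:=u_s(z_s\rho_s)-u_s(z_s(\rho_s-g_s)).
\]
Here $q_s$ has the sign of $g_s$, and $|q_s|\leq2C_0|g_s|$. Both $\rho_s$ and $\bar\rho_s$ are positive somewhere on $J_s$, so $\sup\rho_s\geq(g_s-2s^{-4}b)^+$. Hence \eqref{e:shift} gives $|q_s|\geq\frac12|g_s|-s^{-4}b$. We may thus write
\[
\frac1r\frac{dg_s}{ds}=\bar w_s(v)-w_s(v)=-\kappa_sg_s+E_s,\qquad\tfrac12\leq\kappa_s\leq2C_0,\quad|E_s|\leq Cs^{-4}(b+|a|m).
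\]
Then $|g_s|\leq r\int_t^se^{-r(s-s')/2}|E_{s'}|ds'$, and consequently
\begin{equation}\label{e:level}
\int_t^Ts\,|\bar w_s(v)-w_s(v)|ds\leq Ct^{-2}(b+|a|m).
\end{equation}

On $J_s$ we have $|\bar w_s-w_s|\leq2|\bar w_s(v)-w_s(v)|+Cs^{-4}|a|m$. Moreover $\bar\ell_s=\ell_s-\gamma ah_s$, so that
\[
\partial\bar w_s-\partial w_s=\ell_s(\bar w_s-w_s)-\gamma ah_s\bar w_s .
\]
Integrate in time, recalling that $J_s$ decreases. By \eqref{e:level}, for $x\in J_s$,
\begin{equation}\label{e:tilt}
\Big|\partial\Delta_s(x)+\gamma ra\int_t^sh_{s'}\bar w_{s'}(x)ds'\Big|\leq Ct^{-2}(b+|a|m).
\end{equation}
The integral is at most $Cm$ by \eqref{e:size2}. As $t$ is large, \eqref{e:tilt} yields $b\leq C|a|m$. For $s=T$ and $x=v$ the integral is at least $m/C$, so \eqref{e:tilt} also yields $|\partial\Delta_T(v)|\geq c|a|m$. On the other hand $|\partial\Delta_T(v)|\leq C_t\eps$ by \eqref{e:slope}. This proves \eqref{e:slice}. \qed

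\end{document}
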